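# Learning Polynomial Size DNF from $2^{\tilde O(n^{1/6})}$ Equivalence Queries in Time $2^{\tilde O(\sqrt n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that exactly learns polynomial size DNF in time $2^{\tilde O(\sqrt n)}$ from only $2^{\tilde O(n^{1/6})}$ equivalence queries. More generally, for every $1\le b\le n^{3/10}$, it learns from $2^{\tilde O(b)}$ queries in time $2^{\tilde O(n/b^3+n^{3/5}/b)}$. In particular, $2^{\tilde O(n^{1/5})}$ queries suffice in time $2^{\tilde O(n^{2/5})}$. The same tradeoff holds between examples and time for PAC learning under any distribution.

## 1 Introduction

An exact learning algorithm spends two resources, time and queries. For polynomial size DNF, polynomially many equivalence queries suffice if exponential time is allowed [L88]. The known subexponential algorithms ask far more. Bshouty [B96] learns DNF with time and queries $2^{\tilde O(\sqrt n)}$, and Klivans and Servedio [KS04] lower both to $2^{\tilde O(n^{1/3})}$. Between these extremes, known methods give $2^{\tilde O(b)}$ queries in time $2^{\tilde O(n/b^2)}$ for $b\le n^{1/3}$ (see Section 2.3).

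This paper improves that tradeoff. For $b\le n^{1/5}$ the time drops to $2^{\tilde O(n/b^3)}$, and for $n^{1/5}\le b\le n^{3/10}$ it drops to $2^{\tilde O(n^{3/5}/b)}$. In the table, an entry $\alpha$ stands for $2^{\tilde O(n^\alpha)}$, and the target has polynomial size.

| Time | Queries in [B96] | Queries by known methods | Queries here |
|---|---|---|---|
| 1/2 | 1/2 | 1/4 | **1/6** |
| 2/5 | – | 3/10 | **1/5** |
| 1/3 | – | 1/3 [KS04] | **4/15** |
| 3/10 | – | – | **3/10** |

Our main concern is the number of queries. The smallest query bounds are paid for with more time, and we do not obtain quasipolynomially many queries in time $2^{n^{1-\Omega(1)}}$.

The algorithm builds its features from earlier counterexamples. It keeps a large pool of weight vectors on the literals, and each vector defines a region of the cube. We prove a dichotomy for every target term. Either the term has a good approximation with small coefficients on the counterexamples in that region, or one of a short list of updates brings the vector closer to the term. The algorithm tries all the updates. The size of the pool enters the running time, but only its logarithm enters the number of queries.

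Several ideas come from earlier work. The reduction to short terms is that of [B96, Bl92], used as in [KS04], and the updates are those of Winnow [L88]. The closest algorithms are the $2^{\tilde O(n^{1/3})}$ time agnostic learners for conjunctions in [DKR25, CPS26], which guess a region where a conjunction has a low degree approximation. Patel [P26] uses them to learn a subclass of read-once DNF with $2^{\tilde O(n^{2/9})}$ statistical queries. Discarding the elements of a disjoint sample goes back to [BFS86], and naming a large set by a few elements to [KW82]. Expanding a conjunction by its first violated member is used in [Ra09], and multiplying a polynomial by an approximate indicator to suppress its large values is used in [Br10].

Section 2 has the definitions and the known tools. Section 3 states the result and reduces it to DNF with short terms. Section 4 proves the dichotomy, and Section 5 gives the algorithm for short terms.

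## 2 Preliminaries

Throughout, $n\ge2$ is the number of variables and $s\ge1$ is a known bound on the number of terms. We put $L=\lceil\log_2(8ns)\rceil$. The notation $\tilde O$ hides a fixed power of $L$.

### 2.1 The Learning Model

The learner has to identify an unknown $f:\{0,1\}^n\to\{0,1\}$. An *equivalence query* [A88] proposes a hypothesis. The answer is YES if the hypothesis equals $f$, and otherwise it is an arbitrary *counterexample*, an assignment on which the two differ. No other queries are allowed. Hypotheses need not be DNF, but the time bound must cover writing and evaluating them.

An exact learner with $M$ queries gives a PAC learner under any distribution with $O((M/\varepsilon)\log(M/\delta))$ examples [A88].

### 2.2 Classes of Boolean Functions

Let $\Lambda$ be the set of the $2n$ literals. For an assignment $a$, let $Z(a)$ be the set of literals that are false on $a$. We identify a *term* with its set of literals $S\subseteq\Lambda$, so $S(a)=1$ if $S\cap Z(a)=\emptyset$ and $S(a)=0$ otherwise. A *DNF of size $s$* is a disjunction of at most $s$ terms. It is a *$w$-DNF* if each term has at most $w$ literals.

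For a set or sequence $I$ of literals, $\overline I$ is the term made of their negations. Thus $\overline I(a)=1$ exactly when every literal of $I$ is false on $a$.

An *$(h,W)$-combination* is a real function $\sum_T c_TT$, where each $T$ is a term with at most $h$ literals and $\sum_T|c_T|\le W$. The product of an $(h,W)$-combination and an $(h',W')$-combination is an $(h+h',WW')$-combination.

A *weight vector* is a map $\theta:\Lambda\to[0,\infty)$. We write $\theta(G)=\sum_{j\in G}\theta_j$.

### 2.3 Previous Results

The first tool is the small error approximation of OR due to Buhrman, Cleve, de Wolf and Zalka [BCWZ99], in its symmetrized form.

**Fact 1:** There is a constant $c_0$ with the following property. For every integer $g\ge1$ and every $\lambda\ge1$, some real polynomial $P$ of degree at most $\Delta=\lceil c_0\sqrt{g\lambda}\rceil$ satisfies $|P(0)-1|\le2^{-\lambda}$ and $|P(z)|\le2^{-\lambda}$ for $z=1,\ldots,g$.

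By interpolation we may assume that $\deg P\le g$. Newton's formula then gives
$$P(z)=\sum_{l\le\Delta}p_l\binom zl,\qquad |p_l|\le2^{l+1}.\tag{1}$$

Applying $P$ to blocks of literals is a standard way to trade degree for weight (see [STT12]).

**Fact 2:** With $g,\lambda,\Delta$ as above, every term $C$ is within $2^{-\lambda}$, at every point, of a $(\Delta\lceil|C|/g\rceil,\ 2(4g+1)^\Delta)$-combination.

**Proof:** Split $C$ into $g$ possibly empty terms $C_i$ with at most $\lceil|C|/g\rceil$ literals each. Substitute $z=\sum_i(1-C_i)$ in (1), and expand $\binom zl=\sum_{|J|=l}\prod_{i\in J}(1-C_i)$. The total weight is at most $\sum_{l\le\Delta}2^{l+1}g^l2^l\le2(4g+1)^\Delta$. □

We also use multiplicative weights [LW94] in the following form. The *label* of a counterexample $a$ is $+1$ if $f(a)=1$ and $-1$ otherwise.

**Fact 3:** Let $\mathcal F$ be a finite nonempty set of functions $\{0,1\}^n\to[-1,1]$ that is closed under negation. Let $0<\gamma\le1$ and $N\ge4\gamma^{-2}\ln|\mathcal F|$. A learner can ask $N$ queries so that, unless one is answered YES, the counterexamples $a_t$ and their labels $y_t$ satisfy
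$$\Big|\frac1N\sum_t y_t\phi(a_t)\Big|\le\gamma\qquad\text{for all }\phi\in\mathcal F.$$

**Proof:** Start with weights $u_\phi=1$. The hypothesis is 1 exactly where $\sum_\phi u_\phi\phi>0$. After a counterexample $a_t$, multiply each $u_\phi$ by $1+\frac\gamma2y_t\phi(a_t)$. The total weight never increases, since $y_t\sum_\phi u_\phi\phi(a_t)\le0$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\frac\gamma2\sum_t y_t\phi(a_t)-\frac{\gamma^2N}4\le\ln|\mathcal F|\le\frac{\gamma^2N}4.$$
Apply this to $\phi$ and to $-\phi$. □

These tools give the earlier tradeoff. One reduces to terms with about $n/b$ literals, as in Section 3, applies Fact 2 with $g=b^2$, and runs Winnow over all terms with $\tilde O(n/b^2)$ literals. There are lower bounds for this approach. Bun and Thaler [BT15] show that, for $h$ not too close to $n$, a read-once DNF can require weight $2^{\Omega(\sqrt{n/h})}$ in every threshold representation of degree $h$. Razborov and Sherstov [RS10] show that a fixed feature space in which all polynomial size DNF are halfspaces has dimension $2^{\Omega(n^{1/3})}$.

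## 3 Learning DNF with Few Queries

The main step is the following lemma, which is proved in Section 5.

**Lemma 1:** Let $1\le w\le n$ and $1\le d\le b\le n$ be integers. There is a deterministic algorithm that learns $w$-DNF of size $s$ from $2^{O(bL^3)}$ equivalence queries in time
$$2^{O\left((w/d^2+d^3/b+b)L^5\right)}.$$

For example, $d=b=\lceil w^{1/4}\rceil$ gives $2^{\tilde O(w^{1/4})}$ queries in time $2^{\tilde O(\sqrt w)}$. For general DNF we obtain the following.

**Theorem 1:** For every integer $1\le b\le n^{3/10}$ there is a deterministic algorithm that exactly learns DNF of size $s$ from
$$2^{O(bL^3)}\quad\text{equivalence queries, in time}\quad 2^{O\left((n/b^3+n^{3/5}/b)L^5\right)},$$
where $L=\lceil\log_2(8ns)\rceil$.

Taking $b=\lfloor n^{1/6}\rfloor$ gives the result in the title. The theorem holds for CNF by complementing, and the PAC statement follows from Section 2.1.

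**Proof of Theorem 1:** Let $w=\lceil n/b\rceil$ and $r=\lfloor(2n/w)\ln s\rfloor+1=O(bL)$. We first write $f$ as a decision list whose outputs are $w$-DNF, following [B96, KS04].

Let $\Omega$ be a nonempty set of assignments. We claim that there is a term $\sigma$ with at most $r$ literals such that $\Omega_\sigma=\{a\in\Omega:\sigma(a)=1\}$ is nonempty and $f$ agrees on $\Omega_\sigma$ with a $w$-DNF of size $s$.

Start with $\sigma=\emptyset$ and the given DNF, and repeat the following step. Delete from the terms all literals that are true throughout $\Omega_\sigma$. Stop if no term has more than $w$ literals. Otherwise some literal $j$ lies in more than a $w/(2n)$ fraction of these long terms. It is false somewhere in $\Omega_\sigma$. Add $\neg j$ to $\sigma$ and discard the terms that contain $j$. Since $se^{-rw/(2n)}<1$, at most $r$ literals are added. This proves the claim.

Apply the claim repeatedly to the set of assignments not yet covered. We get distinct terms $\sigma_1,\sigma_2,\ldots$ that cover the cube, and $w$-DNF $f_1,f_2,\ldots$ of size $s$, such that $f(a)=f_i(a)$ for the first $i$ with $\sigma_i(a)=1$. The length of this list is at most the number $\Gamma\le(2n+1)^r$ of terms with at most $r$ literals.

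We learn the list by the method of levels in [HSW90]. Use Lemma 1 with $d=\min(b,\lceil n^{1/5}\rceil)$, and let $M=2^{O(bL^3)}$ exceed its bound on the number of counterexamples. Give every term $\sigma$ with at most $r$ literals a copy of that algorithm and a *level*, initially 1.

To evaluate our hypothesis on $a$, take a term of lowest level among those that $a$ satisfies, breaking ties in a fixed order, and use the hypothesis of its copy. A counterexample is passed to the copy that was used on it. When a copy receives its $M$th counterexample, we restart it and raise its level by one.

The level of $\sigma_i$ never exceeds $i$. To see this, consider the first violation. While $\sigma_i$ was at level $i$, the terms $\sigma_1,\ldots,\sigma_{i-1}$ were at lower levels. So the counterexamples passed to $\sigma_i$ satisfied none of them, and were all labeled by $f_i$. There cannot have been $M$ of these.

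Hence counterexamples go only to terms of level at most $\Gamma$, and there are at most $\Gamma^2M=2^{O(bL^3)}$ in all. Finally,
$$\frac w{d^2}\le\frac{2n}{b^3}+\frac{2n^{3/5}}b,\qquad \frac{d^3}b\le\frac{8n^{3/5}}b,\qquad b\le\frac{n^{3/5}}b,$$
which gives the time bound. □

## 4 Approximating a Term

Fix $w,d,b$ as in Lemma 1, and put
$$\lambda=L+6,\qquad \Delta=\lceil c_0d\sqrt\lambda\,\rceil,\qquad \mu=\Delta L+\lambda+1,\qquad k=100\mu.$$
Both $\mu$ and $k$ are $O(dL^{3/2})$.

Let $A$ be a sequence of $N$ assignments $a_t$, and let $\theta$ be a weight vector. Call an assignment $a$ *light* if $\theta(Z(a))\le8d^2$, and let $\ell_\theta$ be the indicator of the light assignments. For a real function $F$ define
$$\nu(F)=\frac1N\sum_t\ell_\theta(a_t)F(a_t).$$

For a sequence $I$ of literals, $I_r$ is its prefix of length $r$, and $Ij$ is $I$ followed by the literal $j$. Sort the literals $j\in\Lambda$ by nonincreasing value of $\nu(\overline{Ij})$, breaking ties in a fixed order. For $0\le c\le2n$, let $G(I,c)$ be the set of the first $c$ of them. A *candidate for $(A,\theta)$* is a set of the form
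$$G(I_0,u_0)\cup G(I_1,u_1)\cup\cdots\cup G(I_l,u_l),$$
where $I$ has length $l<k$ and $0\le u_0,\ldots,u_l\le2n$. There are at most $(2n+1)^{2k}$ candidates. They can be listed from $A$ and $\theta$ alone.

**Lemma 2:** There are integers $h=O((b+d^3/b)L^4)$ and $W=2^{O(bL^3)}$, depending only on $n,s,d,b$, with the following property. For every $A$, every $\theta$ and every term $S$ with at most $w$ literals, at least one of the following holds.

1. Some candidate $R$ for $(A,\theta)$ has $|S\cap R|>d^3$ and $|S\cap R|\ge2\theta(R)$.
2. Some $(h,W)$-combination $Q$ has $\nu(|Q-S|)\le1/(12s)$.

**Proof:** Assume that (1) fails. A polynomial from Fact 1 will handle the assignments that falsify at most $d^2$ literals of $S$. We suppress its values on the others by multiplying it by a random subterm $V$ of $S$. The work is to approximate $V$ very accurately with short terms.

*Step 1: choosing candidates.* For $G\subseteq\Lambda$ let $e(G)=|S\cap G|-2\theta(G)$. This is additive over disjoint sets.

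We define a candidate $R_I$ for every sequence $I$ of length less than $k$, by induction on the length. Let $R'$ be the set assigned to $I$ without its last entry, with $R'=\emptyset$ if $I$ is empty. Choose $c$ to maximize $e(R'\cup G(I,c))$, and put $R_I=R'\cup G(I,c)$. The choice $c=0$ is available, so $e(R_I)\ge e(R')\ge0$. Since alternative (1) fails,
$$|S\cap R_I|\le d^3.\tag{2}$$

For every $c'$ we have $e(G(I,c')\setminus R_I)\le0$. For $c'\le c$ the set is empty, and for $c'>c$ this follows from the maximality of $c$. Therefore
$$|(S\setminus R_I)\cap G(I,c')|\le2\theta(G(I,c')).$$
The function $j\mapsto\nu(\overline{Ij})$ is a nonnegative linear combination of the indicators of the sets $G(I,c')$. Taking the same combination of these inequalities gives
$$\sum_{j\in S\setminus R_I}\nu(\overline{Ij})\le2\sum_{j\in\Lambda}\theta_j\,\nu(\overline{Ij})\le16d^2\,\nu(\overline I).\tag{3}$$
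The last step holds because $\sum_j\theta_j\overline{Ij}(a)=\overline I(a)\,\theta(Z(a))$, and $\nu$ counts only light assignments.

Call a sequence $I=(i_1,\ldots,i_l)$ with $l\le k$ *admissible* if its entries are distinct and $i_{r+1}\in S\setminus R_{I_r}$ for all $0\le r<l$. By (3) and $\nu(1)\le1$,
$$\sum_{I\text{ admissible},\ |I|=k}\nu(\overline I)\le(16d^2)^k.\tag{4}$$

*Step 2: expanding a subterm.* Fix $V\subseteq S$ and a linear order $\prec$ on $S$. Let $\mathcal I$ be the set of admissible sequences that are decreasing in $\prec$ and have all their entries in $V$. For $I\in\mathcal I$ with $|I|<k$, put
$$D_I=\{j\in V\setminus R_I:\ j\prec i\text{ for every entry }i\text{ of }I\}.$$
Then $Ij\in\mathcal I$ exactly when $j\in D_I$. Let $D_I^j=\{i\in D_I:i\prec j\}$. For the sequences in $\mathcal I$ of length less than $k$, define terms $C_I$ by
$$C_\emptyset=V\cap R_\emptyset,\qquad C_{Ij}=C_I\cup(D_I^j\cap R_{Ij}).$$
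Since $R_I\subseteq R_{Ij}$, we have $C_I\subseteq V\cap R_I$ and $D_{Ij}=D_I^j\setminus R_{Ij}$. Hence
$$C_\emptyset\cup D_\emptyset=V,\qquad C_I\cup D_I^j=C_{Ij}\cup D_{Ij}\quad\text{when }|Ij|<k.\tag{5}$$

A false term has a unique first false literal. So, as functions, $D_I=1-\sum_{j\in D_I}\overline j\,D_I^j$. Multiplying by $\overline I\,C_I$ gives
$$\overline I\,C_ID_I=\overline I\,C_I-\sum_{j\in D_I}\overline{Ij}\,C_ID_I^j.$$
Start from the empty sequence, and use (5) to repeat this expansion down to length $k$. With
$$Q_V=\sum_{I\in\mathcal I,\ |I|<k}(-1)^{|I|}\,\overline I\,C_I,$$
we obtain, at every point,
$$|V-Q_V|\le\sum_{I\in\mathcal I,\ |I|=k}\overline I.\tag{6}$$

*Step 3: choosing the subterm.* Put each literal of $S$ in $V$ independently with probability $p=\min(1,\mu/d^2)$. Choose $\prec$ uniformly and independently. The sets $R_I$ do not depend on these choices, so an admissible sequence of length $k$ lies in $\mathcal I$ with probability $p^k/k!$. By (4) and (6),
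$$\mathbf E\,\nu(|V-Q_V|)\le\frac{(16\mu)^k}{k!}\le\Big(\frac{48\mu}k\Big)^k\le2^{-\mu}.\tag{7}$$

Let $P$ be the polynomial of Fact 1 for $g=d^2$ and $\lambda$. Let $z(a)=|S\cap Z(a)|$. By formula (1),
$$P(z)=\sum_{J\subseteq S,\ |J|\le\Delta}p_{|J|}\,\overline J.$$
The total weight here is at most $2(2w+1)^\Delta\le2^{\mu-\lambda}$. So $P(z)$ is a $(\Delta,2^{\mu-\lambda})$-combination, and $|P(z)|\le2^{\mu-\lambda}$ everywhere.

For every assignment $a$,
$$\mathbf E\,|P(z(a))V(a)-S(a)|\le2^{-\lambda}.\tag{8}$$
If $z(a)=0$, this holds because $V(a)=S(a)=1$. If $1\le z(a)\le d^2$, it holds because $S(a)=0$ and $|P(z(a))|\le2^{-\lambda}$. If $z(a)>d^2$, then $S(a)=0$, and $V(a)=1$ with probability $(1-p)^{z(a)}\le2^{-\mu}$.

Put $Q_0=P(z)Q_V$. By (7) and (8), $\mathbf E\,\nu(|Q_0-S|)\le2\cdot2^{-\lambda}$. So with probability at least $3/4$,
$$\nu(|Q_0-S|)\le8\cdot2^{-\lambda}.\tag{9}$$

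By (2), each sequence $I$ of length less than $k$ has
$$\mathbf E\,2^{|V\cap R_I|}\le(1+p)^{d^3}\le2^{2\mu d}.$$
There are at most $2^{kL}$ such sequences. By Markov's inequality and a union bound, with probability at least $3/4$ all of them have $|V\cap R_I|\le2\mu d+kL+2$.

Fix $V$ and $\prec$ for which this and (9) both hold. Then $Q_0$ is an $(h_0,W_0)$-combination, where
$$h_0=\Delta+k+2\mu d+kL+2=O(d^2L^{5/2}),\qquad W_0=2^{\mu+kL}=2^{O(dL^{5/2})}.$$

*Step 4: shortening the terms.* Apply Fact 2 to each term of $Q_0$, with $g=\lceil b^2/d\rceil$ and error $2^{-\lambda}/W_0$. The degree bound there is $\Delta'=O(bL^{5/4})$. The result is an $(h,W)$-combination $Q$ with
$$h=\Delta'\lceil h_0/g\rceil=O\big((b+d^3/b)L^4\big),\qquad W=2W_0(4g+1)^{\Delta'}=2^{O(bL^3)}.$$
It satisfies $\nu(|Q-S|)\le9\cdot2^{-\lambda}\le1/(12s)$. □

## 5 Learning DNF with Short Terms

**Proof of Lemma 1:** Take $h$ and $W$ from Lemma 2, and put
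$$\Phi=2wL,\qquad B=6s\Phi+1,\qquad \xi=\frac1{24s\Phi},\qquad q=\frac{Bsn}{\xi^2},\qquad \gamma=\frac1{24sW}.$$
The algorithm runs for at most $B$ rounds of $N$ queries each, where $N\ge q$ is a prime chosen below. The counterexamples of a round are indexed by $\mathbb Z_N$. A *seed* is a pair $(\alpha,\beta)\in\mathbb Z_N^2$. In every round it *samples* the $q$ positions $\alpha i+\beta$ for $i=1,\ldots,q$, counted with multiplicity.

*The algorithm.* We keep a pool of entries. Each entry has a seed, a weight vector, and a record of the updates that produced the vector. Initially there is one entry for each seed, with $\theta_j=1/(2n)$ for all $j$.

In each round we run Fact 3. The set $\mathcal F$ consists of the constants $\pm1$ and the functions $\pm\ell_\theta T$, where $\theta$ is in the pool and $T$ is a term with at most $h$ literals. Suppose the round ends with the sequence $A$ of counterexamples. We keep all the entries, and from each entry $\theta$ we make new ones, with the same seed, by one update of either kind:

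- **Doubling.** Take a candidate $R$ for $(A,\theta)$, and double $\theta_j$ for all $j\in R$.
- **Erasure.** Take a counterexample $a$ of this round that the seed samples, and set $\theta_j=0$ for all $j\in Z(a)$.

All choices are tried. We discard any entry whose record has more than $6\Phi/d^3$ doublings or more than $\Phi/d^2$ erasures.

*The cost.* For each seed, the number of entries is at most
$$\big(1+B(2n+1)^{2k}\big)^{6\Phi/d^3}\,(1+Bq)^{\Phi/d^2}\le2^{O(wL^4/d^2)},$$
because $k=O(dL^{3/2})$ and $B,q\le2^{O(L)}$. Hence $|\mathcal F|\le N^22^\tau$, where
$$\tau=O\big((w/d^2+d^3/b+b)L^5\big)$$
does not depend on $N$.

Let $N$ be the least prime with $N\ge q$ and $N\ge4\gamma^{-2}(2\ln N+\tau)$. Then Fact 3 applies in every round, and the number of queries is at most $BN=2^{O(bL^3)}$. All numbers are rationals whose length is polynomial in $N$. The time, including the evaluation of hypotheses, is $2^{O(\tau)}$. These bounds hold for any sequence of counterexamples, as the proof of Theorem 1 requires.

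*Choosing a seed.* Suppose that all $B$ rounds are completed, and that all labels agree with a $w$-DNF $f$ of size $s$. We derive a contradiction. Fix the whole run.

For each round and each term $S$ of $f$, consider the following $2n+1$ sets of positions:
$$\{t:S(a_t)=1\},\qquad \{t:S(a_t)=1,\ j\in Z(a_t)\}\quad(j\in\Lambda).$$
A random seed samples uniform and pairwise independent positions. By Chebyshev's inequality, the sampled frequency of one such set differs from its true frequency by more than $\xi$ with probability at most $1/(4q\xi^2)=1/(4Bsn)$. There are at most $3Bsn$ sets. So some seed estimates all these frequencies within $\xi$. Fix such a seed.

*The potential.* For each term $S$ of $f$ we follow one entry with this seed, starting from the initial one. We measure its progress by
$$\Phi_S(\theta)=\theta(\Lambda)+\sum_{j\in S}\ln\frac1{\theta_j}.$$
Initially $\Phi_S(\theta)\le1+w\ln(2n)\le\Phi$. Since $\ln x\le x/2$, we always have $\Phi_S(\theta)\ge\theta(\Lambda)/2\ge0$. Call the following updates *useful for $S$*.

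- Doubling a set $R$ as in alternative (1) of Lemma 2. This lowers $\Phi_S$ by
$$|S\cap R|\ln2-\theta(R)\ge(\ln2-\tfrac12)|S\cap R|\ge d^3/6.$$
- Erasing with an assignment $a$ such that $S(a)=1$ and $\theta(Z(a))\ge d^2$. This leaves the weights on $S$ unchanged and lowers $\Phi_S$ by at least $d^2$.

A sequence of useful updates therefore has at most $6\Phi/d^3$ doublings, at most $\Phi/d^2$ erasures, and at most $6\Phi$ updates in all. In particular, the entry we follow is never discarded, and its vector satisfies $\theta(\Lambda)\le2\Phi$.

We show that every round offers a useful update for some term. This is the desired contradiction, since $B>6s\Phi$.

*Progress in a round.* The constants are in $\mathcal F$, so at least a third of the labels in the round are $+1$. Hence some term $S$ of $f$ is satisfied by a fraction $\pi\ge1/(3s)$ of the counterexamples. Let $\theta$ be the current vector for $S$.

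Suppose first that fewer than half of the counterexamples that satisfy $S$ are light. Then the average over the round of
$$S(a)\,\theta(Z(a))=\sum_j\theta_j\,S(a)\,\overline j(a)$$
is at least $4\pi d^2$. By the choice of the seed, its average over the sampled positions is at least
$$4\pi d^2-2\Phi\xi=4\pi d^2-\frac1{12s}\ge2\pi d^2.$$
At most a fraction $\pi+\xi\le2\pi$ of the sampled positions satisfy $S$. So some sampled counterexample $a$ has $S(a)=1$ and $\theta(Z(a))\ge d^2$. This gives a useful erasure.

Now suppose that at least half of them are light. Every counterexample that satisfies $S$ has label $+1$, so
$$\frac1N\sum_t y_t\,\ell_\theta(a_t)S(a_t)\ge\frac\pi2\ge\frac1{6s}.\tag{10}$$
Apply Lemma 2 to this round, $\theta$ and $S$. If alternative (2) held with a combination $Q$, then Fact 3 would bound the left side of (10) by
$$\Big|\frac1N\sum_t y_t\,\ell_\theta(a_t)Q(a_t)\Big|+\nu(|Q-S|)\le W\gamma+\frac1{12s}=\frac1{8s}.$$
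This contradicts (10). So alternative (1) holds, and it gives a useful doubling.

Thus the algorithm receives fewer than $BN$ counterexamples, and one of its queries is answered YES. □
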